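\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{The nonlinear Kolmogorov equation of a semi-Markov process
with bounded jump rate: a direct fixed-point approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of a theorem of Bandini and Confortola on
semi-Markov processes with general state space and bounded jump rate. If the
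nonlinearity is Lipschitz and the data are square integrable along the process
from every initial time and state, then the nonlinear Kolmogorov equation has
exactly one square integrable solution, and this solution represents that of
the associated backward stochastic differential equation (BSDE). We show that
the ordinary Picard iteration for the equation converges at every point, even
for unbounded data. The estimate behind this comes from a decomposition at the
last jump. Martingale representation, localization and truncation are not
needed, and solvability of the BSDE is obtained as a consequence.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of Bandini and Confortola
\cite[Theorem~4.7]{BC}, which solves a nonlinear Kolmogorov equation with
unbounded data and links it to a family of BSDEs.

The setting is as follows. A semi-Markov process $X$ moves in a measurable
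space $K$, and $a_s$ is the time it has spent in its current state. In state
$x$ and at age $a$ it jumps into $dy$ at rate $\nu(x,a,dy)$, and the total rate
is at most a constant $\Lambda$. Put
$\mathcal Lv(t,x,a)=\int_K[v(t,y,0)-v(t,x,a)]\,\nu(x,a,dy)$.
Given a horizon $T$, the equation is
\begin{equation}\label{intro}
\left\{\begin{array}{l}
(\partial_t+\partial_a)v+\mathcal Lv
+f\big(t,x,a,v(t,x,a),v(t,\cdot,0)-v(t,x,a)\big)=0,\\[2pt]
v(T,x,a)=g(x,a),
\end{array}\right.
\end{equation}
understood in integral form along every line $s\mapsto(t+s,x,a+s)$. The function
$f$ is Lipschitz in its last two arguments, the last one ranging over
$L^2(\nu(x,a,\cdot))$. The data $g$ and $f(\cdot,0,0)$ are square integrable
along the process, whatever the initial time and state. The theorem says that
\eqref{intro} has a unique solution in a natural $L^2$ class, and that
$v(t+s,X_s,a_s)$ and its jumps form the solution of the BSDE with data $f,g$.

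The proof in \cite{BC} follows the one given by Confortola and Fuhrman
\cite{CF} for Markov jump processes. First the BSDE is solved, by martingale
representation, localization and a contraction in a space of processes, and a
stability estimate is established. Next \eqref{intro} is solved for bounded
data by a second contraction, and an It\^o formula connects the two solutions.
Finally $f$ and $g$ are truncated, and the stability estimate is used to pass
to the limit in each term of the equation.

We replace this construction by a single contraction. The obstacle to a direct
iteration is that \eqref{intro} involves the values of $v$ immediately after a
jump, which the norm $\E\int v(t+s,X_s,a_s)^2ds$ does not control. However,
after any jump the process has probability at least $e^{-\Lambda T}$ of making
no further jump before the horizon. In that case it runs along the very line on
which \eqref{intro} is integrated. Moreover, the events ``the $n$th jump is the
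last one up to time $s$'' are disjoint, so the resulting bounds can be summed
over $n$ without loss. The Picard map is therefore a contraction for an $L^2$
seminorm that includes the values at all the jump times and at the initial
point. The initial point gives convergence everywhere. The BSDE is then solved
by adding up increments along each path, and all that remains of its general
theory is the usual short uniqueness argument, which we include.

Several ingredients are known. The Picard map is the one used for bounded data
in \cite[Lemma~4.1]{BC}, and exponential weights go back to Bielecki \cite{Bi}.
Decomposing the law of a jump process according to the number of jumps is
classical, see Feller \cite{Fe}. The uniqueness argument for the BSDE is the
energy method of Pardoux and Peng \cite{PP}, in the form used in \cite{CF}.
Families of $L^2$ seminorms indexed by the starting point appear in the work of
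Barrasso and Russo \cite{BR} on mild solutions.

The work closest in spirit is that of Confortola, Fuhrman and Jacod \cite{CFJ};
see also Kharroubi and Lim \cite{KL}. In \cite{CFJ} martingale representation is
avoided by reducing a non-Markovian BSDE to a system of ordinary differential
equations indexed by the past jumps, under the assumption that the probability
of no further jump is positive. That theory works in weighted $L^1$ spaces, with
separate a priori estimates to handle an unbounded number of jumps. It requires
$f$ to be Lipschitz for the $L^1$ norm of its last argument, which is more
restrictive than the condition used here. The $L^p$ theory of Confortola
\cite{C} allows $L^p$ Lipschitz conditions, but uses martingale representation.
Our contribution is the estimate of Lemma \ref{key} and the proof built on it.

Section \ref{s2} fixes the notation and the assumptions. Section \ref{s3}
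contains the proof, followed by a remark on how the statement in \cite{BC} has
to be read. Section \ref{s4} recalls the application to optimal control.

\section{Notation and standing assumptions}\label{s2}

\subsection{The semi-Markov process}

Let $(K,\mathcal K)$ be a measurable space in which points are measurable, and
let $S=K\times[0,\infty)$.

\begin{hypothesis}\label{H1}
$\bar q$ is a probability kernel from $S$ to $K$, and
$\lambda:S\to[0,\Lambda]$ is measurable, where $0<\Lambda<\infty$.
\end{hypothesis}

We write $\nu(x,a,dy)=\lambda(x,a)\bar q(x,a,dy)$. Under $\P^{x,a}$ the process
$(X_s,a_s)_{s\ge0}$ starts from $(x,a)$. We set $T_0=0$, and
$T_1,T_2,\dots$ are the successive jump times, which tend to infinity. We have
$a_{T_n}=0$ for $n\ge1$ and
\[
(X_s,a_s)=(X_{T_n},a_{T_n}+s-T_n),\qquad T_n\le s<T_{n+1}.
\]
If $(\mathcal F_s)$ denotes the natural filtration, then on $\{T_n\le s\}$
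\begin{equation}\label{survival}
\P^{x,a}(T_{n+1}>s\mid\mathcal F_{T_n})
=\exp\Big(-\int_0^{s-T_n}\lambda(X_{T_n},a_{T_n}+r)\,dr\Big)\ge e^{-\Lambda s}.
\end{equation}
At a jump time $s$ the new state is drawn from $\bar q(X_{s-},a_{s-},\cdot)$.

The random measure $p=\sum_{n\ge1,\,T_n<\infty}\delta_{(T_n,X_{T_n})}$ has
compensator $\nu(X_{s-},a_{s-},dy)\,ds$, see \cite{J} or
\cite[Chapter VIII]{B}. This means that
\begin{equation}\label{comp}
\E^{x,a}\int_0^\infty\!\!\int_KH_s(y)\,p(ds\,dy)
=\E^{x,a}\int_0^\infty\!\!\int_KH_s(y)\,\nu(X_s,a_s,dy)\,ds
\end{equation}
for every predictable $H\ge0$, and hence for every predictable $H$ for which
the right side converges absolutely. We put
$q(ds\,dy)=p(ds\,dy)-\nu(X_{s-},a_{s-},dy)\,ds$. Integrals against $q$ are
differences of pathwise integrals, and $\int_s^{s'}$ means $\int_{(s,s']}$.
The proof of the theorem uses no property of the law of the process other than
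\eqref{survival} and \eqref{comp}.

Fix $T>0$ and let $S_T=[0,T]\times S$. Functions and kernels on $S$ are also
regarded as defined on $S_T$. Whenever a point $\eta=(t,x,a)\in S_T$ is given,
we write $\P^\eta=\P^{x,a}$, $\E^\eta=\E^{x,a}$ and
\[
\tau=T-t,\qquad \theta_s\eta=(t+s,x,a+s),\qquad \xi_s=(t+s,X_s,a_s),
\qquad 0\le s\le\tau,
\]
with $\xi_{0-}=\xi_0$. For measurable $z:K\to\R$ we set
$|z|_\eta^2=\int_Kz(y)^2\,\nu(\eta,dy)$.

\subsection{The backward equations}

\begin{hypothesis}\label{H2}
The function $g:S\to\R$ is measurable. The real number $f(\eta,b,z)$ is defined
for $\eta\in S_T$, $b\in\R$ and $z\in L^2(\nu(\eta,\cdot))$, and:
\begin{itemize}
\item[(i)] $(\eta,b)\mapsto f(\eta,b,z)$ is measurable for each bounded
measurable $z$;
\item[(ii)] $|f(\eta,b,z)-f(\eta,b',z')|\le L'|b-b'|+L|z-z'|_\eta$
for some constants $L,L'\ge0$;
\item[(iii)] $\E^\eta\big[g(\xi_\tau)^2+\int_0^\tau f(\xi_s,0,0)^2\,ds\big]<\infty$
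for every $\eta\in S_T$.
\end{itemize}
\end{hypothesis}

For $\eta\in S_T$, let $\mathbb M^\eta$ be the space of pairs $(Y,Z)$, with
$Y_s$ progressive and $Z_s(y)$ predictable, such that
$\E^\eta\int_0^\tau(Y_s^2+|Z_s|_{\xi_s}^2)\,ds<\infty$. Two pairs are identified
when this quantity vanishes for their difference. The BSDE started from $\eta$
is: $\P^\eta$-a.s.,
\begin{equation}\label{bsde}
Y_s+\int_s^\tau\!\!\int_KZ_r(y)\,q(dr\,dy)
=g(\xi_\tau)+\int_s^\tau f(\xi_r,Y_r,Z_r)\,dr,\qquad 0\le s\le\tau .
\end{equation}

\begin{remark}\label{meas}
All the compositions with $f$ that we use are measurable. Indeed, let
$\eta_\alpha,b_\alpha$ depend measurably on a parameter $\alpha$, and let
$z_\alpha(y)$ be jointly measurable. Then $z_\alpha(y)$ is still jointly
measurable when $\mathcal K$ is replaced by $\sigma(\mathcal K_0)$, for some
countable algebra $\mathcal K_0\subset\mathcal K$. The $\mathcal K_0$-simple
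functions with rational values form a sequence $(z^k)$, which is dense in
$L^2(\sigma(\mathcal K_0),\mu)$ for every finite measure $\mu$. On the
measurable set where $|z_\alpha|_{\eta_\alpha}<\infty$, condition (ii) therefore
gives McShane's formula \cite{M}
\[
f(\eta_\alpha,b_\alpha,z_\alpha)
=\inf_k\big\{f(\eta_\alpha,b_\alpha,z^k)+L|z_\alpha-z^k|_{\eta_\alpha}\big\},
\]
whose right side is measurable by (i).
\end{remark}

\section{The nonlinear Kolmogorov equation}\label{s3}

Hypotheses \ref{H1} and \ref{H2} are in force in this section. For measurable
$v:S_T\to\R$ and $\eta=(t,x,a)$, let $\nabla v(\eta)$ be the function
$y\mapsto v(t,y,0)-v(\eta)$, and put
\[
Fv(\eta)=\int_K\nabla v(\eta)(y)\,\nu(\eta,dy)+f\big(\eta,v(\eta),\nabla v(\eta)\big)
\]
if $|\nabla v(\eta)|_\eta<\infty$, and $Fv(\eta)=0$ otherwise. The integral form
of \eqref{intro} is
\begin{equation}\label{kolm}
v(\eta)=g(\theta_\tau\eta)+\int_0^\tau Fv(\theta_s\eta)\,ds,\qquad\eta\in S_T .
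\end{equation}
The notion of solution is that of \cite[Definition 4.4]{BC}.

\begin{definition}\label{sol}
Let $\V$ be the space of measurable functions $v:S_T\to\R$ such that
\[
\E^\eta\int_0^\tau\big(v(\xi_s)^2+|\nabla v(\xi_s)|^2_{\xi_s}\big)\,ds<\infty
\qquad\text{for every }\eta\in S_T .
\]
A \emph{solution} of the nonlinear Kolmogorov equation is a function $v\in\V$
that satisfies \eqref{kolm} at every point, the integral being absolutely
convergent.
\end{definition}

We first compare the process with the lines that appear in \eqref{kolm}. For
$T_n\le s\le\tau$ let
\[
\xi^n_s=\theta_{s-T_n}\xi_{T_n}.
\]
This is the position at time $s$ if all jumps after the $n$th are suppressed.

\begin{lemma}[Last jump]\label{last}
For $\eta\in S_T$, $s\in[0,\tau]$ and measurable $\varphi:S_T\to[0,\infty]$,
\[
\E^\eta\sum_{n\ge0}\one_{\{T_n\le s\}}\,\varphi(\xi^n_s)
\le e^{\Lambda T}\,\E^\eta\varphi(\xi_s).
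\]
\end{lemma}

\begin{proof}
The variable $\one_{\{T_n\le s\}}\varphi(\xi^n_s)$ is
$\mathcal F_{T_n}$-measurable. Hence, by \eqref{survival},
\[
\E^\eta\varphi(\xi_s)
=\sum_{n\ge0}\E^\eta\big[\one_{\{T_n\le s<T_{n+1}\}}\varphi(\xi_s^n)\big]
\ge e^{-\Lambda T}\sum_{n\ge0}\E^\eta\big[\one_{\{T_n\le s\}}\varphi(\xi_s^n)\big].
\qedhere
\]
\end{proof}

The term $n=0$ is $\varphi(\theta_s\eta)$. In particular, if $v\in\V$ then
$\int_0^\tau|\nabla v(\theta_s\eta)|^2_{\theta_s\eta}\,ds<\infty$ for every
$\eta$, so the value $0$ chosen in the definition of $Fv$ has no effect on
\eqref{kolm}.

Given $\beta>0$, define for measurable $w:S_T\to\R$
\begin{equation}\label{norm}
\|w\|_\eta^2=\E^\eta\Big[\sum_{n\ge0}\one_{\{T_n\le\tau\}}e^{\beta T_n}w(\xi_{T_n})^2
+\int_0^\tau e^{\beta s}w(\xi_s)^2\,ds\Big].
\end{equation}
Thus $\|\cdot\|_\eta$ is the $L^2$ seminorm of a measure on $S_T$. Write
$Nw(\eta)=\int_Kw(t,y,0)^2\,\nu(\eta,dy)$. Formula \eqref{comp}, applied to the
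terms $n\ge1$, gives
\begin{equation}\label{norm2}
\|w\|_\eta^2=w(\eta)^2+\E^\eta\int_0^\tau e^{\beta s}\,(w^2+Nw)(\xi_s)\,ds .
\end{equation}
Each of $Nw(\eta)$ and $|\nabla w(\eta)|_\eta^2$ is at most twice the other plus
$2\Lambda w(\eta)^2$. Consequently
\begin{equation}\label{V}
|w(\eta)|\le\|w\|_\eta,\qquad
\V=\{w:\ \|w\|_\eta<\infty\text{ for every }\eta\in S_T\}.
\end{equation}

\begin{lemma}\label{key}
Let $\gamma,h:S_T\to\R$ be measurable, and suppose that for every $\eta\in S_T$
\[
A(\eta):=\E^\eta\Big[e^{\beta\tau}\gamma(\xi_\tau)^2
+\frac1\beta\int_0^\tau e^{\beta s}h(\xi_s)^2\,ds\Big]<\infty .
\]
Then $w(\eta)=\gamma(\theta_\tau\eta)+\int_0^\tau h(\theta_s\eta)\,ds$ is well
defined everywhere and measurable, and
\[
\|w\|_\eta^2\le C\,A(\eta),\qquad C=2(1+T)e^{\Lambda T}.
\]
\end{lemma}

\begin{proof}
Fix $\eta$. Set $R_n=0$ on $\{T_n>\tau\}$, and otherwise
\[
R_n=e^{\beta\tau}\gamma(\xi^n_\tau)^2
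+\frac1\beta\int_{T_n}^\tau e^{\beta s}h(\xi^n_s)^2\,ds .
\]
Lemma \ref{last} gives $\E^\eta\sum_nR_n\le e^{\Lambda T}A(\eta)$. In particular
$R_0<\infty$, so the integral defining $w(\eta)$ converges absolutely. Since
$\eta$ is arbitrary, $w$ is defined everywhere, and it is measurable by Fubini's
theorem.

Let $r\le\tau$ and $T_n\le r<T_{n+1}$. By the definition of $w$,
\[
w(\xi_r)=\gamma(\xi^n_\tau)+\int_r^\tau h(\xi^n_s)\,ds .
\]
Since $\int_r^\tau e^{-\beta s}ds\le e^{-\beta r}/\beta$, the Cauchy--Schwarz
inequality yields $e^{\beta r}w(\xi_r)^2\le2R_n$. So the sum in \eqref{norm} is
at most $2\sum_nR_n$, and the integral is at most $2T\sum_nR_n$. Taking
expectations ends the proof.
\end{proof}

We can now prove the theorem of Bandini and Confortola.

\begin{theorem}\label{main}
Under Hypotheses \ref{H1} and \ref{H2}, equation \eqref{kolm} has a unique
solution $v$ in the sense of Definition \ref{sol}. For every
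$\eta=(t,x,a)\in S_T$, the BSDE \eqref{bsde} has a unique solution in
$\mathbb M^\eta$, namely
\begin{equation}\label{FK}
Y_s=v(t+s,X_s,a_s),\qquad Z_s(y)=v(t+s,y,0)-v(t+s,X_{s-},a_{s-}).
\end{equation}
The first identity holds $\P^\eta$-a.s.\ for all $s\in[0,\tau]$, and the second
holds almost everywhere for $\nu(\xi_s,dy)\,ds\,d\P^\eta$. In particular
$Y_0=v(t,x,a)$.
\end{theorem}

\begin{proof}
Let $\Gamma v$ denote the right side of \eqref{kolm}. By Hypothesis
\ref{H2}(iii) and Lemma \ref{key}, with $\gamma=g$ and $h=f(\cdot,0,0)$, the
function $\Gamma0$ is well defined and belongs to $\V$.

Let $v,v'\in\V$ and $w=v-v'$. At every point $\eta$ where
$|\nabla v(\eta)|_\eta$ and $|\nabla v'(\eta)|_\eta$ are finite,
\[
|Fv(\eta)-Fv'(\eta)|^2
\le\big(L'|w(\eta)|+(L+\sqrt\Lambda)\,|\nabla w(\eta)|_\eta\big)^2
\le c\,(w^2+Nw)(\eta),
\]
where $c=2L'^2+4(1+\Lambda)(L+\sqrt\Lambda)^2$. By the definition of $\V$, from
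any starting point the process is almost surely at such points for almost all
times. Hence \eqref{norm2} gives
\[
\E^\eta\int_0^\tau e^{\beta s}(Fv-Fv')(\xi_s)^2\,ds\le c\,\|v-v'\|_\eta^2,
\qquad\eta\in S_T .
\]
Choose $\beta=4cC$ and apply Lemma \ref{key} with $\gamma=0$ and $h=Fv-Fv'$.
The case $v'=0$ shows that $\Gamma$ is well defined on $\V$ and maps $\V$ into
itself. The general case gives
\begin{equation}\label{contr}
\|\Gamma v-\Gamma v'\|_\eta\le\tfrac12\|v-v'\|_\eta,\qquad\eta\in S_T .
\end{equation}

\medskip\noindent\emph{Uniqueness.}
If $v$ and $v'$ are solutions, then $\|v-v'\|_\eta=0$ for every $\eta$ by
\eqref{contr}. So $v=v'$ everywhere by \eqref{V}.

\medskip\noindent\emph{Existence.}
Let $v_0=0$ and $v_{k+1}=\Gamma v_k$. By \eqref{contr},
$\|v_m-v_k\|_\eta\le2^{1-k}\|v_1\|_\eta$ for $m\ge k$. By \eqref{V}, $v_k$
converges at every point to a measurable function $v$. Fatou's lemma gives
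$\|v-v_k\|_\eta\le2^{1-k}\|v_1\|_\eta$, so $v\in\V$. Finally
$|\Gamma v(\eta)-v_{k+1}(\eta)|\le\frac12\|v-v_k\|_\eta\to0$, and therefore
$\Gamma v=v$.

\medskip\noindent\emph{Identification with the BSDE.}
Fix $\eta$ and define $(Y,Z)$ by \eqref{FK}. This pair belongs to
$\mathbb M^\eta$ because $v\in\V$. By \eqref{kolm}, $v$ is absolutely continuous
along each line $s\mapsto\theta_s\eta'$, with derivative $-Fv$. Thus $Y$ is
absolutely continuous between jump times, with derivative $-Fv(\xi_s)$, and at
$T_n$ it jumps by $v(\xi_{T_n})-v(\xi_{T_n-})=Z_{T_n}(X_{T_n})$. There are
finitely many jumps and $Y_\tau=g(\xi_\tau)$, so
\[
g(\xi_\tau)-Y_s=\int_s^\tau\!\!\int_KZ_r(y)\,p(dr\,dy)-\int_s^\tau Fv(\xi_r)\,dr .
\]
Almost surely, $Fv(\xi_r)=\int_KZ_r(y)\,\nu(\xi_r,dy)+f(\xi_r,Y_r,Z_r)$ for
almost all $r$. This proves \eqref{bsde}.

Let $(Y',Z')\in\mathbb M^\eta$ be any solution of \eqref{bsde}. Put
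$\bar Y=Y-Y'$, $\bar Z=Z-Z'$ and
$\bar f_s=f(\xi_s,Y_s,Z_s)-f(\xi_s,Y'_s,Z'_s)$. Then $\bar Y_\tau=0$, the jump
of $\bar Y$ at $T_n$ is $\bar Z_{T_n}(X_{T_n})$, and between jumps $\bar Y$ is
absolutely continuous with derivative
$-\bar f_s-\int_K\bar Z_s(y)\,\nu(\xi_s,dy)$. With $\kappa=2L'+2L^2+1$, adding
up the increments of $e^{\kappa s}\bar Y_s^2$ gives
\begin{align*}
0=\bar Y_0^2&+\int_0^\tau e^{\kappa s}\Big(\kappa\bar Y_s^2-2\bar Y_s\bar f_s
-2\bar Y_s\int_K\bar Z_s(y)\,\nu(\xi_s,dy)\Big)ds\\
&+\int_0^\tau\!\!\int_Ke^{\kappa s}
\big(2\bar Y_{s-}\bar Z_s(y)+\bar Z_s(y)^2\big)\,p(ds\,dy).
\end{align*}
The last integrand is predictable and bounded in absolute value by
$e^{\kappa T}(\bar Y_{s-}^2+2\bar Z_s(y)^2)$, so \eqref{comp} applies to it.
Take expectations and use
$2|\bar Y_s\bar f_s|\le(2L'+2L^2)\bar Y_s^2+\frac12|\bar Z_s|_{\xi_s}^2$ to get
\[
0\ge\E^\eta\int_0^\tau e^{\kappa s}
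\big(\kappa\bar Y_s^2-2\bar Y_s\bar f_s+|\bar Z_s|^2_{\xi_s}\big)\,ds
\ge\E^\eta\int_0^\tau\big(\bar Y_s^2+\tfrac12|\bar Z_s|_{\xi_s}^2\big)\,ds .
\]
Hence $(Y',Z')=(Y,Z)$ in $\mathbb M^\eta$. Since $\bar Y$ is right-continuous and
$\bar Y_\tau=0$, almost surely $\bar Y$ vanishes on all of $[0,\tau]$.
\end{proof}

\begin{remark}\label{sharp}
Hypothesis \ref{H2}(iii) was used only to show that
\[
\Gamma0(\eta)=g(\theta_\tau\eta)+\int_0^\tau f(\theta_s\eta,0,0)\,ds
\]
is well defined and belongs to $\V$. This property is also necessary: if $v$ is
a solution, then $\Gamma0=v-w$, where $w\in\V$ is given by Lemma \ref{key} with
$\gamma=0$ and $h=Fv-F0$. Thus, under Hypotheses \ref{H1} and
\ref{H2}(i)--(ii), the proof gives the whole of Theorem \ref{main} in every case
in which \eqref{kolm} has a solution.
\end{remark}

\begin{remark}\label{reading}
Three points of the arXiv text of \cite{BC} need interpretation.
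\begin{enumerate}
\item The integrability of $g$ is assumed there for every initial time $t$, but
that of $f(\cdot,0,0)$ is displayed only for $t=0$. It is used for every $t$,
when the shifted BSDEs are solved, and Hypothesis \ref{H2}(iii) states it in
that form. The case $t=0$ alone does not suffice. Take $K=\{0,1,2\}$,
$\lambda\equiv1$, transitions $0\to1$, $1\to2$, $2\to1$, $g=0$, and let
$f=1/a$ on $\{x=0,\ 0<a<t\}$ and $f=0$ elsewhere. Since $X_s=0$ forces
$a_s\ge s$, we have $f(s,X_s,a_s,0,0)=0$ under every $\P^{x,a}$. Yet for
$\eta=(t,0,0)$ with $0<t<T$, the function $f(\theta_s\eta,0,0)=1/s$ is not
integrable, so there is no solution. By Remark \ref{sharp}, no valid case of
the theorem is lost.
\item The first identity in \eqref{FK} is written there with left limits. The
two versions agree except at the jump times, and so define the same element of
$\mathbb M^\eta$.
\item In the law of the first jump we evaluate $\bar q$ at the age $a+T_1$. This
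agrees with the compensator and the operator $\mathcal L$ used throughout
\cite{BC}.
\end{enumerate}
\end{remark}

\section{Application to optimal control}\label{s4}

For completeness we recall how Theorem \ref{main} solves the control problem of
\cite{BC}. The verification argument is the one given there.

Let $U$ be a measurable space, and let $l:S_T\times U\to\R$ and
$\rho:S_T\times K\times U\to[0,C_\rho]$ be measurable, with $C_\rho\ge1$. A
control is a predictable $U$-valued process $u$. Given $\eta$ and $u$,
Girsanov's theorem for point processes provides a probability
$\P^\eta_u\ll\P^\eta$ under which the compensator of $p$ on $[0,\tau]$ is
$\rho(\xi_{s-},y,u_s)\,\nu(\xi_{s-},dy)\,ds$. Its density has moments of all
orders, because $\rho$ and $\lambda$ are bounded; see \cite[Theorem 4.5]{J} and
\cite[Lemma 4.2]{CF0}. The cost and the Hamiltonian are
\begin{align*}
J(\eta,u)&=\E_u^\eta\Big[g(\xi_\tau)+\int_0^\tau l(\xi_s,u_s)\,ds\Big],\\
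f(\eta,z)&=\inf_{u\in U}\Big\{l(\eta,u)
+\int_Kz(y)\big(\rho(\eta,y,u)-1\big)\,\nu(\eta,dy)\Big\}.
\end{align*}
If $f$ is finite, it satisfies Hypothesis \ref{H2}(ii) with $L'=0$ and
$L=C_\rho\sqrt\Lambda$, and \eqref{kolm} is the Hamilton--Jacobi--Bellman
equation.

\begin{corollary}
Assume Hypothesis \ref{H1}. Suppose that the Hamiltonian $f$ is finite, that $f$
and $g$ satisfy Hypothesis \ref{H2}, and that, for some $\alpha>1$,
$\int_0^\tau|l(\xi_s,u_s)|\,ds\in L^\alpha(\P^\eta)$ for all $\eta$ and all
controls $u$. Then the solution $v$ of \eqref{kolm} satisfies
$v(\eta)\le J(\eta,u)$ for every control. If a control $u^*$ attains the infimum
defining $f(\xi_{s-},\nabla v(\xi_{s-}))$ almost everywhere for $ds\,d\P^\eta$,
then $v(\eta)=J(\eta,u^*)=\inf_uJ(\eta,u)$.
\end{corollary}

\begin{proof}
Let $Z$ be given by \eqref{FK}. By H\"older's inequality, the variables
$g(\xi_\tau)$ and
$\int_0^\tau(|l(\xi_s,u_s)|+|f(\xi_s,Z_s)|+|Z_s|_{\xi_s})\,ds$ are
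$\P_u^\eta$-integrable. We may therefore take the $\P^\eta_u$-expectation of
\eqref{bsde} at $s=0$, which gives
\[
v(\eta)=\E^\eta_u\Big[g(\xi_\tau)+\int_0^\tau\Big(f(\xi_s,Z_s)
-\int_KZ_s(y)\big(\rho(\xi_s,y,u_s)-1\big)\,\nu(\xi_s,dy)\Big)ds\Big].
\]
The integrand is at most $l(\xi_s,u_s)$, with equality almost everywhere when
$u=u^*$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BC} Bandini E., Confortola F. Optimal control of semi-Markov processes
with a backward stochastic differential equations approach. Math. Control
Signals Systems 29 (2017). Statement numbers refer to arXiv:1311.1063.

\bibitem{BR} Barrasso A., Russo F. BSDEs with no driving martingale, Markov
processes and associated pseudo partial differential equations. Part II:
Decoupled mild solutions and examples. arXiv:1704.03650 (2017).

\bibitem{Bi} Bielecki A. Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations
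diff\'erentielles ordinaires. Bull. Acad. Polon. Sci. Cl. III 4 (1956),
261--264.

\bibitem{B} Br\'emaud P. Point Processes and Queues: Martingale Dynamics.
Springer (1981).

\bibitem{C} Confortola F. $L^p$ solution of backward stochastic differential
equations driven by a marked point process. arXiv:1611.10157 (2016).

\bibitem{CF0} Confortola F., Fuhrman M. Backward stochastic differential
equations and optimal control of marked point processes. SIAM J. Control Optim.
51 (2013), 3592--3623.

\bibitem{CF} Confortola F., Fuhrman M. Backward stochastic differential
equations associated to jump Markov processes and applications. Stochastic
Process. Appl. 124 (2014), 289--316.

\bibitem{CFJ} Confortola F., Fuhrman M., Jacod J. Backward stochastic
differential equation driven by a marked point process: an elementary approach
with an application to optimal control. Ann. Appl. Probab. 26 (2016),
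1743--1773.

\bibitem{Fe} Feller W. On the integro-differential equations of purely
discontinuous Markoff processes. Trans. Amer. Math. Soc. 48 (1940), 488--515.

\bibitem{J} Jacod J. Multivariate point processes: predictable projection,
Radon--Nikodym derivatives, representation of martingales. Z.
Wahrscheinlichkeitstheorie verw. Gebiete 31 (1975), 235--253.

\bibitem{KL} Kharroubi I., Lim T. Progressive enlargement of filtrations and
backward SDEs with jumps. arXiv:1101.2815 (2011).

\bibitem{M} McShane E. J. Extension of range of functions. Bull. Amer. Math.
Soc. 40 (1934), 837--842.

\bibitem{PP} Pardoux E., Peng S. Adapted solution of a backward stochastic
differential equation. Systems Control Lett. 14 (1990), 55--61.

\end{thebibliography}
\end{document}
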